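\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newenvironment{pf}{\noindent{\bf Proof. }}{\hfill$\square$\medskip}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\MP}{\mathcal P}

\title{Optimal data fitting: finding the optimal measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lasserre and Magron proved that, for generic data, some pair of measures makes their moment relaxation of order $d$ exact for the problem of separating or covering datasets with a polynomial of degree $d$. We determine the order at which such measures can be found by solving relaxations. We show that (a) order $\lceil d/2\rceil$ suffices to find them in finitely many steps, with no genericity assumption, and (b) at order $d$, for data in general position, a deterministic algorithm finds them in a number of steps that is polynomial in the number of coefficients, logarithmic in the conditioning of the constraints, and independent of the convex objective. In dimension at least two, neither order can be lowered.
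\end{abstract}

\section{Introduction}

Many data fitting problems ask for the best polynomial $\theta$ of degree at most $d$ that is nonnegative on a finite set $S_1\subset\R^n$ and nonpositive on a finite set $S_2\subset\R^n$. The standard example, with $d=2$ and $S_2=\emptyset$, is the minimum-volume covering ellipsoid (see Todd \cite{Todd}). The problem has $t=\binom{n+d}{n}$ unknowns and $N=|S_1|+|S_2|$ constraints, and $N$ is typically much larger than $t$.

Building on \cite{Las}, Lasserre and Magron \cite{LM} replace these constraints by two linear matrix inequalities, given by the localizing matrices of order $r$ of two measures on $S_1$ and $S_2$. Their main result \cite[Theorem 3]{LM} concerns solvable convex problems with generic data and a Slater condition. It shows that for $r\ge d$ some pair of measures gives an \emph{exact} relaxation, that is, one with the same optimal value as the original problem. The measures are constructed from the unknown optimal solution. To search for them, \cite{LM} proposes a heuristic that solves a sequence of relaxations and has no guarantee of termination.

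Several classical results bear on this question. By surrogate duality (Luenberger \cite{Lue}, Greenberg and Pierskalla \cite{GP}), even order zero is exact if the weights are Lagrange multipliers. The difficulty therefore lies in locating the measures. Clarkson's randomized algorithm \cite{Cla} locates the relevant points with $O(t\log N)$ subproblems. However, these have on the order of $t^2$ constraints, whereas a localizing matrix of order $d$ has size only $t$. The pivoting methods of Matou\v{s}ek, Sharir and Welzl \cite{MSW} and G\"artner \cite{Gar} use subproblems of the right size, but their bounds are superpolynomial in $t$. Polynomial bounds that depend only on the constraint matrix go back to Tardos \cite{Tar} for linear programming; see Dadush, V\'egh and Zambelli \cite{DVZ} for an oracle version. Here the objective $f$ is an arbitrary convex function, with no assumption on its smoothness, growth or encoding length.

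\subsection*{Contributions and Paper Outline}

We strengthen \cite[Theorem 3]{LM} in three ways.
\begin{enumerate}
\item[(1)] In Section \ref{sec:rel}, we show that its conclusion needs no genericity, solvability or Slater condition (Proposition \ref{prop:exact}).
\item[(2)] In Section \ref{sec:meas}, we halve the order. For arbitrary data and under Slater's condition, order $\lceil d/2\rceil$ is exact for an open set of weights on a suitable support (Theorem \ref{thm:half}). For the regular instances of Definition \ref{def:reg}, exact weights are found after finitely many relaxations (Theorem \ref{thm:finite}). Theorems \ref{thm:lower} and \ref{thm:log} give lower bounds.
\item[(3)] In Section \ref{sec:alg}, we prove our main result (Theorem \ref{thm:main}). For data in general position, exact uniform measures and an optimal polynomial are found after
\[
O\bigl(t^4\log(t/\gamma)+t^3\log\kappa\bigr)
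\]
relaxations of order $d$. Here $\gamma$ depends only on the data, and for regular instances $\kappa$ depends only on the set of admissible polynomials. For fixed $n$, $d$ and $\kappa$, and after a random perturbation of fixed size, the bound is $O(\log N)$ with high probability. For $d\ge2$ this dependence on $N$ is optimal.
\end{enumerate}
For $n\ge2$, regular instances and data in general position, the worst case is thus as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Order & Number of relaxations needed to reach an exact one\\
\hline
$r<d/2$ & infinite\\
$d/2\le r<d$ & finite, but with no bound independent of $f$\\
$r\ge d$ & polynomial in $t$ and $\log(\kappa/\gamma)$, independently of $f$\\
\hline
\end{tabular}
\end{center}
Throughout, we count relaxations and assume that they are solved exactly. We do not claim that the powers of $t$ are optimal.

\section{Moment Relaxations}\label{sec:rel}

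\subsection{Problem Formulation}

Let $n,d\ge1$, and scale the data to lie in $[-1,1]^n$. We identify a polynomial of degree at most $d$ with its coefficient vector $\theta\in\R^t$, and write $\|\cdot\|$ for the Euclidean norm. Let $v_r(x)$ be the vector of monomials of degree at most $r$, and let $S$ be the disjoint union of $S_1$ and $S_2$. Put
\[
a_x=v_d(x)/\sqrt t\quad(x\in S_1),\qquad a_x=-v_d(x)/\sqrt t\quad(x\in S_2),
\]
so that $\|a_x\|\le1$. A set $T\subset S$ is \emph{independent} if the vectors $a_x$, $x\in T$, are linearly independent. By Carath\'eodory's theorem for cones, any nonnegative combination of the $a_x$ can be rewritten as one supported on an independent subset of its support.

Let $\Theta\subset\R^t$ be convex and let $f:\Theta\to\R$ be convex. For $T\subset S$, consider
\[
\MP(T):\qquad \tau(T)=\inf\{f(\theta):\ \theta\in\Theta,\ a_x\cdot\theta\ge0\ \ \forall x\in T\}.
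\]
The separation problem is $\MP=\MP(S)$, with value $\tau=\tau(S)\in[-\infty,+\infty]$. The covering problem is the case $S_2=\emptyset$.

\begin{definition}\label{def:reg}
Slater's condition holds if some $\theta^0\in\Theta$ satisfies $a_x\cdot\theta^0>0$ for all $x\in S$. An instance is \emph{regular} if, in addition, $\Theta$ is compact, $0\notin\Theta$, and $f$ is continuous.
\end{definition}

\subsection{Moment Formulation}

A weight vector $\mu\in\R_+^S$ defines measures $\mu^1$ on $S_1$ and $\mu^2$ on $S_2$. Their localizing matrices are
\[
M_r(\theta\mu^i)=\sum_{x\in S_i}\mu_x\,\theta(x)\,v_r(x)v_r(x)^\top,
\]
and the relaxation of \cite{LM} is
\[
\MP_r(\mu):\qquad \tau_r(\mu)=\inf\{f(\theta):\ \theta\in\Theta,\ M_r(\theta\mu^1)\succeq0,\ M_r(-\theta\mu^2)\succeq0\}.
\]
If $\mu$ has support $T$, then every feasible point of $\MP(T)$ is feasible for $\MP_r(\mu)$, so $\tau_r(\mu)\le\tau(T)\le\tau$.

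Rescaling either measure does not change the relaxation. We allow $\mu^i=0$; replacing such a measure by any probability measure preserves exactness. Hence the conclusion of \cite[Theorem 3]{LM} holds at order $r$ whenever some $\MP_r(\mu)$ is exact.

\begin{lemma}\label{lem:interp}
If the support $T$ of $\mu$ is independent and $r\ge d$, then $\MP_r(\mu)$ and $\MP(T)$ have the same feasible set.
\end{lemma}
\begin{pf}
We use the interpolation argument of \cite[Proposition 2]{LM}. For $x\in T\cap S_i$, independence gives a polynomial $p$ of degree at most $d$ that equals $1$ at $x$ and vanishes on the rest of $T$. The quadratic form $M_r(\theta\mu^i)$ takes the value $\mu_x\theta(x)$ at $p$. So the matrix inequality implies the constraint at $x$.
\end{pf}

\subsection{Exactness without Genericity}

\begin{lemma}\label{lem:mult}
Let $T\subset S$, and suppose that no convex combination of $\theta_1,\dots,\theta_k\in\Theta$ is feasible for $\MP(T)$. Then there is $\lambda\in\R_+^S$, supported on an independent subset of $T$, such that $\sum_x\lambda_x\,a_x\cdot\theta_j<0$ for all $j$.
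\end{lemma}
\begin{pf}
The maximum of $\min_{x\in T}a_x\cdot\theta$ over the convex hull of the $\theta_j$ is negative. The minimax theorem gives a probability vector on $T$ satisfying the inequalities. Now apply Carath\'eodory's theorem to $\sum_x\lambda_xa_x$.
\end{pf}

The next statement is a variant of the Helly-type reductions of Levin \cite{Lev} and Ben-Tal et al.\ \cite{BT}. What matters here is that the reduced set is automatically independent.

\begin{proposition}\label{prop:exact}
For arbitrary data there is an independent set $T\subset S$ such that $\tau_r(\mu)=\tau$ for all $r\ge d$ and all $\mu$ with support $T$.
\end{proposition}
\begin{pf}
Let $T$ be minimal with $\tau(T)=\tau$. By Lemma \ref{lem:interp}, it suffices to prove that $T$ is independent, and we may assume $T\ne\emptyset$. For each $x\in T$, choose $\theta_x$ feasible for $\MP(T\setminus\{x\})$ with $f(\theta_x)<\tau$. Every convex combination of the $\theta_x$ has objective value below $\tau$, so it is infeasible for $\MP(T)$. Take $\lambda$ from Lemma \ref{lem:mult}. If $\lambda_x=0$ for some $x\in T$, then $\sum_z\lambda_z\,a_z\cdot\theta_x\ge0$, a contradiction. Thus $T$ is the support of $\lambda$, which is independent.
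\end{pf}

\section{Selection of Measures}\label{sec:meas}

\subsection{Exactness at Half the Degree}

Put $\sigma_r(x)=\|v_r(x)\|^2\ge1$, and write $w/\sigma_r$ for the weights $w_x/\sigma_r(x)$.

\begin{lemma}\label{lem:stable}
Let $2r\ge d$, and let $\lambda\in\R^S_+$ have independent support $T$. For every $w\in\R^T$ close enough to $\lambda$, each feasible point $\theta$ of $\MP_r(w/\sigma_r)$ is feasible for $\MP_0(\lambda)$. If moreover $\sum_x\lambda_x\,a_x\cdot\theta=0$, then $\theta$ vanishes on $T$.
\end{lemma}
\begin{pf}
Every polynomial of degree at most $2r$ equals $v_r^\top Gv_r$ for some symmetric matrix $G$. Since $T$ is independent and $2r\ge d$, the linear map $G\mapsto(v_r(x)^\top Gv_r(x))_{x\in T}$ is onto $\R^T$, hence open. It sends the identity matrix to $\sigma_r|_T$. So, for $w$ near $\lambda$, there is $G\succ0$ with
\[
v_r(x)^\top Gv_r(x)=\sigma_r(x)\lambda_x/w_x\qquad(x\in T).
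\]
With $\mu=w/\sigma_r$, this gives
\[
\operatorname{tr}\bigl(G\,M_r(\theta\mu^i)\bigr)=\sum_{x\in S_i}\lambda_x\theta(x),\qquad i=1,2,
\]
which proves the first claim. If $\sum_x\lambda_x\,a_x\cdot\theta=0$, both traces vanish. As $G\succ0$, both semidefinite localizing matrices are then zero. Thus $\int\theta q\,d\mu^i=0$ whenever $\deg q\le2r$, and we take $q=\theta$.
\end{pf}

\begin{theorem}\label{thm:half}
Assume that $\tau$ is finite and Slater's condition holds. There is an independent set $T\subset S$ with the following property. For every $r\ge\lceil d/2\rceil$ and all $\mu$ in some nonempty open subset of $(0,\infty)^T$, we have $\tau_r(\mu)=\tau(T)=\tau$, and $\MP_r(\mu)$ has the same minimizers as $\MP(T)$.
\end{theorem}
\begin{pf}
The Lagrange multiplier theorem \cite[Theorem 28.2]{Roc} gives $\lambda\ge0$ with
\[
f(\theta)\ge\tau+\sum_x\lambda_x\,a_x\cdot\theta\qquad\forall\theta\in\Theta.
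\]
We may assume that its support $T$ is independent. Let $\mu=w/\sigma_r$, with $w$ as in Lemma \ref{lem:stable}. On the feasible set of $\MP_r(\mu)$ the sum is nonnegative, so $\tau\le\tau_r(\mu)\le\tau(T)\le\tau$. At a minimizer of $\MP_r(\mu)$ the sum is zero. That minimizer therefore vanishes on $T$ and solves $\MP(T)$. The converse follows from the inclusion of feasible sets.
\end{pf}

\subsection{Finite Selection}

The following definition describes methods which, like the heuristic of \cite{LM}, learn about $f$ by solving relaxations.

\begin{definition}
A \emph{selection rule of order $r$} is a deterministic procedure that knows $S_1$, $S_2$ and $\Theta$. In each round it requests a relaxation of order at most $r$, with weights of its choice. It receives the optimal value and the minimizer of least norm, which we call the \emph{answer}. It has no other access to $f$.
\end{definition}

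Both of our rules use the same subroutine on the polytope $Y=\operatorname{conv}\{a_x:x\in S\}$. It is the center-of-gravity method with an accuracy certificate in the sense of Nemirovski, Onn and Rothblum \cite{NOR}. We include the short proof.

\begin{lemma}\label{lem:sweep}
Let $0<\delta<1$. Suppose that an oracle replies to each $y\in Y$ with a vector $u$ such that $0<\|u\|\le1$. There is a deterministic procedure, called a \emph{sweep of accuracy $\delta$}, that submits at most $K(\delta)=\lceil3t\ln(2/\delta)\rceil$ points $y_k$ and returns a convex combination $\bar u=\sum_kp_ku_k$ of the replies with
\begin{equation}\label{eq:sweep}
a_x\cdot\bar u\ \ge\ \sum_kp_k\,u_k\cdot y_k-2\delta\qquad\forall x\in S.
\end{equation}
\end{lemma}
\begin{pf}
Let $R_1\subset\R^t$ be the ball of radius $2$ about the origin. For $k=1,\dots,K=K(\delta)$, let $c_k$ be the centroid of $R_k$ and let $y_k$ be its projection onto $Y$. If $\|c_k-y_k\|\le\delta$, submit $y_k$ and put $g_k=u_k$. Otherwise put $g_k=(c_k-y_k)/\|c_k-y_k\|$. Set
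\[
R_{k+1}=\{z\in R_k:\ g_k\cdot(z-c_k)\le0\}.
\]
By Gr\"unbaum's theorem \cite{Gru}, a cut through the centroid of a convex body leaves at most a fraction $1-1/e$ of its volume. Hence $\operatorname{vol}R_{K+1}<(\delta/2)^t\operatorname{vol}R_1$, and $R_{K+1}$ contains no ball of radius $\delta$.

Let $y\in Y$. The ball of radius $\delta$ about $y$ lies in $R_1$, so $g_k\cdot(y-c_k)>-\delta$ for some $k$. At a step with no submission, the projection inequality $g_k\cdot(y-y_k)\le0$ gives $g_k\cdot(y-c_k)<-\delta$. Therefore $y_k$ was submitted, and $u_k\cdot(y-y_k)>-2\delta$. By the minimax theorem, there are convex weights $p_k$ on the submitted points with $\sum_kp_k\,u_k\cdot(y-y_k)\ge-2\delta$ for all $y\in Y$.
\end{pf}

\begin{remark}
Centroids can be avoided by enclosing each $R_{k+1}$ in an ellipsoid, as in the ellipsoid method. The same proof applies, with $K(\delta)$ multiplied by $O(t)$. The auxiliary work then consists of matrix updates, projections onto $Y$ and a linear program, none of which involves $f$ or $\Theta$.
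\end{remark}

\begin{theorem}\label{thm:finite}
There is a selection rule of order $r=\lceil d/2\rceil$ that, on every regular instance, requests an exact relaxation after finitely many rounds. If $f$ is strictly convex, the corresponding answer is the solution of $\MP$.
\end{theorem}
\begin{pf}
Let $D=\max_\Theta\|\theta\|$. For $j=1,2,\dots$, the rule performs two steps.
\begin{itemize}
\item[{\bf 1.}] Run a sweep of accuracy $2^{-j}$. Given $y\in Y$, write $y=\sum_xw_xa_x$ with $w\ge0$ of independent support. Request $\MP_0(w)$, and reply $\theta/D$, where $\theta$ is the answer. Let $w^{(j)}$ be a weight vector of this sweep with the largest value $\tau_0(w)$.
\item[{\bf 2.}] For all $0\le k_1,k_2\le t$, form $w'$ from $w^{(j)}$ by keeping only the $k_i$ largest weights in $S_i$, $i=1,2$. Request $\MP_r(w'/\sigma_r)$.
\end{itemize}
Every reply satisfies $u\cdot y\ge0$. By \eqref{eq:sweep} and convexity, the point $\bar\theta_j=D\bar u\in\Theta$ satisfies $a_x\cdot\bar\theta_j\ge-2^{1-j}D$ for all $x$, and $f(\bar\theta_j)\le\tau_0(w^{(j)})\le\tau$. Every cluster point of $(\bar\theta_j)$ is feasible for $\MP$. By compactness and continuity, $\tau_0(w^{(j)})\to\tau$.

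Rescale each nonzero restriction $w^{(j)}|_{S_i}$ to have mass one. Pass to a subsequence on which the support is constant and $w^{(j)}\to\lambda$. Let $\theta$ be feasible for $\MP_0(\lambda)$, and let $0<s<1$. Then $(1-s)\theta+s\theta^0$ strictly satisfies each constraint of $\MP_0(\lambda)$ that has a nonzero measure. It is therefore feasible for $\MP_0(w^{(j)})$ for large $j$, and $\tau\le(1-s)f(\theta)+sf(\theta^0)$. Letting $s\to0$ shows that $\tau_0(\lambda)=\tau$.

The support $T$ of $\lambda$ is independent. For large $j$, one of the vectors $w'$ of Step 2 is the restriction of $w^{(j)}$ to $T$, and these restrictions converge to $\lambda$. By Lemma \ref{lem:stable}, eventually $\tau_r(w'/\sigma_r)\ge\tau_0(\lambda)=\tau$.

Finally, a solution of $\MP$ minimizes every exact relaxation, and it is the only minimizer if $f$ is strictly convex.
\end{pf}

\subsection{Lower Bounds}

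We use the resisting-oracle method of Nemirovski and Yudin \cite{NY}, in which $f$ is built as the rule runs. Consistency rests on the following observation.
\begin{quote}
$(*)$ If $f$ is increased, but keeps its value at the answer to a relaxation, then the value and the answer of that relaxation are unchanged.
\end{quote}
Indeed, the set of minimizers can only shrink, and it still contains the old answer.

We say that $S$ is in \emph{general position} if $N\ge t$ and every $t$ points of $S$ form an independent set.

\begin{theorem}\label{thm:lower}
Let $n\ge2$ and $d\ge1$. There are covering data $S$ in general position and a set $\Theta$ such that the following holds for every selection rule of order $r$.
\begin{enumerate}
\item[(a)] If $2r<d$, there is a regular instance $(S,\Theta,f)$, with $f$ strictly convex, on which no requested relaxation is exact.
\item[(b)] If $r<d$, then for every $K$ there is a regular instance $(S,\Theta,f)$ on which none of the first $K$ requested relaxations is exact.
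\end{enumerate}
\end{theorem}
\begin{pf}
Since $n\ge2$, we have $\binom{n+d-1}{n}\le t-2$. A generic set $S=\{x_0,\dots,x_{t-1}\}$ is in general position, and no nonzero polynomial of degree less than $d$ vanishes at all of $x_2,\dots,x_{t-1}$. Fix such a set and let
\[
\Theta=\{\theta:\ \theta(x_0)=1,\ |\theta(x_i)|\le1\text{ for }i\ge1\}.
\]
This set is compact, contains the constant $1$ and excludes $0$. We use the coordinates $z_i=\theta(x_i)$, $1\le i\le t-1$, on $\Theta$. Feasibility for $\MP$ then means $z\ge0$.

\medskip\noindent(a) We construct $\varphi_k(z)=\max_{0\le j\le k}(c_j+b^j\cdot z)$, with $0=c_0<c_1<\dots<1$ and $b^j\in(1,2)^{t-1}$. The $k$th answer $z^k$ is computed with the objective $\|z\|^2+\varphi_k(z)$. We keep the open set
\[
U_k=\{b\in(1,2)^{t-1}:\ c_k+b\cdot z^j<\varphi_k(z^j)\text{ for }1\le j\le k\}
\]
nonempty. The vector $b^0$ is arbitrary.

Let $\mu$ be the weights of request $k+1$. The system
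\[
\sum_{i\ge1}\mu_{x_i}h_i\,x_i^\alpha=0\qquad(|\alpha|\le d-1)
\]
has $t-1$ unknowns and at most $t-2$ equations, so it has a solution $h\ne0$. Since $2r\le d-1$, the localizing matrix is constant along the line $z=sh$. These points are thus feasible for the relaxation when $|s|$ is small.

Choose $b^{k+1}\in U_k$ with $b^{k+1}\cdot h\ne0$. Choose $c_{k+1}\in(c_k,1)$ so close to $c_k$ that $c_{k+1}+b^{k+1}\cdot z^j<\varphi_k(z^j)$ for all $j\le k$. Near $z=0$ we have $\varphi_{k+1}(z)=c_{k+1}+b^{k+1}\cdot z$. Moving along $h$ shows that the value of the relaxation is less than $c_{k+1}$. In particular $z^{k+1}\ne0$. Hence $b^{k+1}-\eta z^{k+1}\in U_{k+1}$ for small $\eta>0$, and the construction continues.

Let $f(z)=\|z\|^2+\sup_k\varphi_k(z)$. This function is finite and strictly convex on $\R^{t-1}$. By $(*)$, it produces all the values and answers given. Since $\tau\ge c_k$ for all $k$, no requested relaxation is exact.

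\medskip\noindent(b) Let $\Delta=\operatorname{conv}\{-e_1,\dots,-e_{t-1}\}$ and $b(M)=(M,1,\dots,1)$. Call $z$ \emph{negative} if $b(M)\cdot z<0$ for all large $M$. We first compute the answers $z^k$ over $\Theta^-=\Theta\cap\{z_1\le0\}$, using convex functions
\[
\operatorname{dist}(\cdot,\Delta)=f_0\le f_1\le\dots\le f_K.
\]
Each $f_k$ will vanish exactly on $\Delta$, and each $z^k$ will be negative. Let $\mu$ be the weights of request $k$.

\emph{Case 1: $\mu_{x_i}=0$ for some $i\ge1$.} Put $f_k=f_{k-1}$. The point $-e_i$ is feasible for the relaxation. So the value is $0$, and $z^k\in\Delta$ is negative.

\emph{Case 2: $\mu_{x_i}>0$ for all $i\ge1$.} The matrix $\sum_{i\ge2}\mu_{x_i}v_r(x_i)v_r(x_i)^\top$ is positive definite. Hence $\zeta^k=(-\eta_k,1,\dots,1)$ is feasible for some small $\eta_k>0$. Choose $M\ge1$ so that $b(M)\cdot z<0$ at $\zeta^k,z^1,\dots,z^{k-1}$, and choose $c_k>\max_\Theta f_{k-1}$. Put
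\[
f_k(z)=\max\{f_{k-1}(z),\ c_k+B\,b(M)\cdot z\},
\]
with $B$ so large that the second term is below zero at these points and on $\Delta$. The value of the relaxation is at most $f_{k-1}(\zeta^k)<c_k$. So $b(M)\cdot z^k<0$, and since $z^k_1\le0$, the answer is negative.

By $(*)$, the function $f_K$ produces all these values and answers over $\Theta^-$. To return to $\Theta$, let $f=f_K+L\max(z_1,0)$, where $L>0$ exceeds $f_K(\zeta^k)/\eta_k$ for every request of Case 2. The zero set of $f$ is still $\Delta$, so nothing changes in Case 1. In Case 2, let $z$ be feasible with $z_1>0$. The segment from $z$ to $\zeta^k$ contains a point $z'$ with $z_1'=0$, and
\[
f(z')\le f_K(z)+\frac{z_1}{\eta_k}f_K(\zeta^k)<f(z).
\]
So all minimizers lie in $\Theta^-$, and again nothing changes. Finally, $\tau>0$, and $\tau\ge c_k$ for every request of Case 2. Thus none of the $K$ relaxations is exact.
\end{pf}

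\begin{remark}
Apply (b) to the rule that tries the uniform measure on every subset of $S$. It shows that the order $d$ in Proposition \ref{prop:exact} is optimal for $n\ge2$. Apply (a) to the rule that enumerates all rational weights. It shows that the order $\lceil d/2\rceil$ in Theorem \ref{thm:half} is optimal as well.
\end{remark}

The next bound applies at every order and to every dataset.

\begin{theorem}\label{thm:log}
Let $d\ge2$, let $S$ be any covering data with $N$ points, and put $m=\binom{n+2r+d}{n}$. For every selection rule of order $r$ there is a regular instance on $S$ for which none of the first $\lfloor\log N/\log(m+1)\rfloor$ requested relaxations is exact. The ratio $\max_\Theta\|\theta\|/\min_\Theta\|\theta\|$ is bounded in terms of $n$.
\end{theorem}
\begin{pf}
Order $S$ by a linear form $\ell$ of norm one that is injective on $S$. Let $\Theta$ be the convex hull of $\ell^2+1$ and the polynomials $(\ell-\alpha)(\ell-\beta)$ with $|\alpha|,|\beta|\le2\sqrt n$. All its elements have quadratic part $\ell^2$, which gives the bound on the ratio.

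Start with $f_0=0$ and $I_0=S$. We construct nested runs $I_k$ of consecutive points such that the $k$th answer $\theta_k$ is strictly negative on $I_k$.

By Carath\'eodory's theorem, the $k$th requested measure has the same moments up to degree $2r+d$ as a measure $\nu$ with at most $m$ atoms in $S$. Let $I_k\subset I_{k-1}$ be a longest run with no atom of $\nu$. Then $|I_k|+1\ge(|I_{k-1}|+1)/(m+1)$, so $I_k\ne\emptyset$ as long as $(m+1)^k\le N$. Some $\theta'\in\Theta$ is negative on $I_k$ and positive on the rest of $S$, and it is feasible for the relaxation. Choose $c_k>\max_\Theta f_{k-1}$ and put
\[
f_k(\theta)=\max\Bigl\{f_{k-1}(\theta),\ c_k+B\max_{x\in I_k}\theta(x)\Bigr\},
\]
with $B$ so large that the second term is below zero at $\theta',\theta_1,\dots,\theta_{k-1}$. The value of the relaxation is less than $c_k$, so $\theta_k<0$ on $I_k$. By $(*)$, the last function constructed produces all the values and answers. For this function, $\tau\ge c_k$ for all $k$.
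\end{pf}

\section{A Polynomial Algorithm at Order $d$}\label{sec:alg}

\subsection{Algorithm}

Assume from now on that $S$ is in general position. Equivalently, $N\ge t$ and the number
\[
\gamma=\min_{T\subset S,\ |T|=t}\ \min_{\|\theta\|=1}\ \max_{x\in T}|a_x\cdot\theta|
\]
is positive. Note that $\gamma\le1$. In place of regularity, we make two weaker assumptions.
\begin{enumerate}
\item[(A1)] For $|T|=t$, the problem $\MP(T)$ is either infeasible or has a minimizer $\theta_T$ of least norm. (By convexity, $\theta_T$ is unique.)
\item[(A2)] Let $F$ be the set of those $\theta_T$ that are infeasible for $\MP$. There is $\kappa\ge1$ such that every convex combination of the vectors $\theta/\|\theta\|$, $\theta\in F$, has norm at least $1/\kappa$.
\end{enumerate}
Note that $0\notin F$. A regular instance satisfies both assumptions with
\[
\kappa=\max_\Theta\|\theta\|\big/\min_\Theta\|\theta\|,
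\]
whatever $f$ is. Indeed, a combination as in (A2) has the form $c\,\theta'$ with $\theta'\in\Theta$ and $c\ge1/\max_\Theta\|\theta\|$.

A single sweep gives only approximate information, and it can miss points whose multipliers are very small. The algorithm therefore maintains a set $Z$ of at most $t-1$ points that belong to every support. The errors of a sweep then occur only outside $Z$. Identifying large multipliers one at a time is an idea of Tardos \cite{Tar}. The additional difficulty here is that a support has room for only $t$ points, so points must also be removed from $Z$.

\medskip\noindent{\bf Main Algorithm} (with parameter $0<\delta<1$)
\begin{itemize}
\item[{\bf 1.}] Set $Z\leftarrow\emptyset$.
\item[{\bf 2.}] Run a sweep of accuracy $\delta$, replying to $y\in Y$ as follows. Choose $T\supset Z$ with $|T|=t$ and
\begin{equation}\label{eq:rep}
y=\sum_{x\in T}c_xa_x,\qquad c_x\ge0\ \text{ for }x\in T\setminus Z.
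\end{equation}
Solve $\MP_d(\mu)$ with $\mu$ uniform on $T$. If it is infeasible, or if its answer $\theta_T$ is feasible for $\MP$, STOP. Otherwise reply $\theta_T/\|\theta_T\|$.
\item[{\bf 3.}] Let $\bar u$ be the output of the sweep, and let $v=\max_{x\in S}(-a_x\cdot\bar u)$.
\item[{\bf 4.}] If $v>3\delta$, \emph{drop} from $Z$ a point $z$ that maximizes $a_z\cdot\bar u$. Otherwise \emph{reset} $Z$ to the $t-1$ points of $S$ with the smallest values $a_x\cdot\bar u$. Return to Step {\bf 2}.
\end{itemize}

A representation \eqref{eq:rep} exists. Apply Carath\'eodory's theorem in the quotient of $\R^t$ by the span of $\{a_z:z\in Z\}$, which has dimension $t-|Z|$, and add points with zero coefficients if necessary. By Lemma \ref{lem:interp}, the relaxation in Step 2 is the problem $\MP(T)$. When the algorithm stops, this relaxation is exact: either $\theta_T$ solves $\MP$, or both problems are infeasible.

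Progress is measured with a multiplier that the algorithm never computes.

\begin{lemma}\label{lem:hidden}
There is $\lambda\in\R_+^S$, with at most $t$ nonzero entries, such that $\sum_x\lambda_x\,a_x\cdot\theta<0$ for all $\theta\in F$.
\end{lemma}
\begin{pf}
The set $F$ is finite, and we may assume it is nonempty. By Lemma \ref{lem:mult}, it suffices to show that no convex combination $\bar\theta=\sum_Tp_T\theta_T$ of elements of $F$, with all $p_T>0$, is feasible for $\MP$.

Suppose one is. Then $f(\theta_T)\le f(\bar\theta)$ for each $T$, and convexity forces equality throughout. So $\bar\theta$ is a minimizer of each $\MP(T)$, different from $\theta_T$. Hence $\|\theta_T\|<\|\bar\theta\|$ for each $T$, which contradicts the triangle inequality.
\end{pf}

Fix this $\lambda$, and let $E(Z)=\sum_{x\notin Z}\lambda_x$ be its mass outside $Z$. The next lemma is the key step. A reset reduces $E$ by a factor proportional to $\delta$, while a drop increases it by a factor independent of $\delta$.

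\begin{lemma}\label{lem:step}
Let $3\delta<\gamma/\kappa$. Suppose that a sweep with the set $Z$ is completed without stopping. Then $E(Z)>0$, Step 4 is well defined, and the new set $Z'$ satisfies
\[
E(Z')\le\frac{4t}{\gamma}\,E(Z)\ \text{ after a drop},\qquad
E(Z')\le\frac{3\delta\kappa}{\gamma}\,E(Z)\ \text{ after a reset}.
\]
\end{lemma}
\begin{pf}
Each reply is a positive multiple of an element of $F$ that satisfies the constraints of $Z$. Therefore
\begin{equation}\label{eq:signs}
a_z\cdot\bar u\ge0\quad(z\in Z),\qquad \sum_x\lambda_x\,a_x\cdot\bar u<0.
\end{equation}
In particular $E(Z)>0$.

\emph{Drop.} The coefficients in \eqref{eq:rep} satisfy $\sum_x|c_x|\le1/\gamma$. Indeed, the vector $q$ defined by $a_x\cdot q=\operatorname{sign}c_x$ for $x\in T$ has norm at most $1/\gamma$, and $\sum_x|c_x|=q\cdot y\le\|q\|$. The reply $u$ to $y$ has $a_x\cdot u\ge0$ on $T$, so
\[
u\cdot y\ \ge\ -\frac1\gamma\sum_{z\in Z}a_z\cdot u.
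\]
Put $s=\sum_{z\in Z}a_z\cdot\bar u$. Averaging and using \eqref{eq:sweep} gives $v\le2\delta+s/\gamma$. Since $v>3\delta$, we obtain $s>\gamma\delta$ and then $v<3s/\gamma$. In particular $Z\ne\emptyset$, and the dropped point $z$ has $a_z\cdot\bar u\ge s/t$. Now \eqref{eq:signs} gives
\[
0>\frac st\,\lambda_z-\frac{3s}{\gamma}\,E(Z).
\]
Hence $E(Z')=E(Z)+\lambda_z\le(1+3t/\gamma)E(Z)\le(4t/\gamma)E(Z)$.

\emph{Reset.} By (A2), $\|\bar u\|\ge1/\kappa$. Let $x\notin Z'$. The set $Z'\cup\{x\}$ has $t$ points, so it contains a point $x'$ with $|a_{x'}\cdot\bar u|\ge\gamma/\kappa$. Since $v\le3\delta<\gamma/\kappa$, the number $a_{x'}\cdot\bar u$ is positive. By the choice of $Z'$, it follows that $a_x\cdot\bar u\ge\gamma/\kappa$.

Negative values of $a_x\cdot\bar u$ occur only outside $Z$, and they are at least $-3\delta$. So \eqref{eq:signs} gives
\[
0>\frac\gamma\kappa\,E(Z')-3\delta\,E(Z),
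\]
as required.
\end{pf}

\begin{theorem}\label{thm:main}
Let $S$ be in general position, and assume (A1) and (A2). If
\[
\delta\le\delta_0:=\frac1\kappa\Bigl(\frac{\gamma}{4t}\Bigr)^t,
\]
then the Main Algorithm stops after at most $(t^2+1)\lceil3t\ln(2/\delta)\rceil$ relaxations of order $d$. The last relaxation uses uniform measures and is exact. It either solves $\MP$ or proves that $\MP$ is infeasible.

Without knowledge of $\gamma$ or $\kappa$, the same result is obtained with
\[
O\bigl(t^4\log(t/\gamma)+t^3\log\kappa\bigr)
\]
relaxations, where the implied constant is absolute.
\end{theorem}
\begin{pf}
We have $3\delta<\gamma/\kappa$, so Lemma \ref{lem:step} applies. Divide the run into phases, each ending with a reset. Since $|Z|\le t-1$, a phase contains at most $t-1$ drops, and hence at most $t$ sweeps. Let $Z_j$ be the set at the start of phase $j$. If this phase is completed, then
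\[
E(Z_{j+1})\le\frac{3\delta\kappa}{\gamma}\Bigl(\frac{4t}{\gamma}\Bigr)^{t-1}E(Z_j)\le\frac{3}{4t}\,E(Z_j).
\]
Put $m_j=\max_{x\notin Z_j}\lambda_x$. As $\lambda$ has at most $t$ nonzero entries, $m_j\le E(Z_j)\le t\,m_j$. Therefore $m_{j+1}\le\frac34m_j$.

Suppose that $t^2+1$ sweeps are completed without stopping. Then $t$ phases and the first sweep of phase $t+1$ are completed. It follows that
\[
m_1>m_2>\dots>m_{t+1}>0.
\]
These are $t+1$ distinct nonzero entries of $\lambda$, which is impossible. This proves the first claim.

For the second, run the algorithm with $\delta=2^{-2^i}$ for $i=1,2,\dots$, abandoning each run after $t^2+1$ sweeps. Every run is well defined, because the proof that $Z\neq\emptyset$ at a drop did not use the bound on $\delta$. The first run with $\delta\le\delta_0$ stops, if no earlier one has. Summing a geometric series gives $O(t^3\log(1/\delta_0))$ relaxations.
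\end{pf}

We do not know whether a comparable bound holds for data that are not in general position. Theorem \ref{thm:finite} still applies to such data.

\subsection{Rational and Perturbed Datasets}

In \cite{LM}, genericity is obtained by perturbing the points at random. A perturbation also makes $\log(1/\gamma)$ small, and so does a bound on the number of digits.

\begin{proposition}\label{prop:gamma}
Let $N\ge t$.
\begin{enumerate}
\item[(a)] If $S$ is in general position and all coordinates are integer multiples of $2^{-L}$, then $\gamma\ge(2^{dL}t)^{-t}$.
\item[(b)] Let $0<\epsilon,\beta<1$. Suppose that the points are drawn independently, each uniformly from its own cube of side $2\epsilon$ contained in $[-1,1]^n$. Then, with probability at least $1-\beta$,
\[
\log(1/\gamma)=O\bigl(dt\log(N/(\epsilon\beta))\bigr).
\]
\end{enumerate}
\end{proposition}
\begin{pf}
(a) For $|T|=t$, the matrix with rows $v_d(x)$, $x\in T$, has norm at most $t$ and determinant at least $2^{-dLt}$ in absolute value. Its least singular value is thus at least $2^{-dLt}t^{1-t}$. Dividing by $t$ gives a lower bound for $\gamma$.

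(b) Let $C=[-1,1]^n$, and let $p$ have degree at most $d$ and $\|p\|=1$. By Bernstein's growth inequality, a univariate polynomial of degree at most $d$ is bounded on the unit circle by $(1+\sqrt2)^d$ times its maximum modulus on $[-1,1]$. Applying this in each variable and using Parseval's identity gives $\max_C|p|\ge3^{-nd}$.

The Brudnyi--Ganzburg inequality \cite{BG} states that
\[
\max_C|p|\le\bigl(4n\operatorname{vol}C/\operatorname{vol}A\bigr)^d\sup_A|p|
\]
for every $A\subset C$ of positive measure. Hence each random point $x$ satisfies
\[
\Pr\bigl(|p(x)|\le\eta\bigr)\le4n\,\epsilon^{-n}(3^{nd}\eta)^{1/d}=\frac{\beta}{N^t},
\qquad\text{where }\ \eta=3^{-nd}\Bigl(\frac{\beta\epsilon^n}{4nN^t}\Bigr)^d.
\]
For $|T|=t$ and $x\in T$, condition on $T\setminus\{x\}$ and choose a polynomial $p_{T,x}\in\R^t$ of norm one that vanishes there. There are at most $N^t$ pairs $(T,x)$. So, with probability at least $1-\beta$, we have $|p_{T,x}(x)|>\eta$ for all of them. In that case $S$ is in general position, and
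\[
\theta=\sum_{x\in T}\frac{\theta(x)}{p_{T,x}(x)}\,p_{T,x}
\]
for every $\theta$ and $T$. Thus $\|\theta\|\le(t/\eta)\max_T|\theta|$, and $\gamma\ge\eta\,t^{-3/2}$. The claim follows since $n<t$.
\end{pf}

With probability at least $1-\beta$, the perturbed problem is therefore solved exactly by
\[
O\bigl(d\,t^5\log(N/(\epsilon\beta))+t^3\log\kappa\bigr)
\]
relaxations of order $d$, simultaneously for all $f$ and $\Theta$ satisfying (A1) and (A2). For $d\ge2$, Theorem \ref{thm:log} shows that no selection rule of any fixed order can improve the dependence on $N$.

\subsection{Minimum-Volume Covering Ellipsoid Problem}

In the formulation of \cite[Section 4.2]{LM}, one takes $d=2$, $S_2=\emptyset$, $\theta(x)=-x^\top Qx+b^\top x+c$ and $f=-\log\det Q$. The set $\Theta$ consists of those $\theta$ with $Q\succ0$ and $\theta\le1$ on $\R^n$. It is not compact, but Theorem \ref{thm:main} applies with a bound that depends on the data alone.

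\begin{proposition}
For data in general position, this problem satisfies (A1) and (A2) with $\kappa=\sqrt n/\gamma$. The minimum-volume ellipsoid is thus found exactly with $O(t^4\log(t/\gamma))$ relaxations of order two.
\end{proposition}
\begin{pf}
Let $|T|=t$. A feasible point of $\MP(T)$ satisfies $0\le\theta\le1$ on $T$, so $\|\theta\|\le1/\gamma$. The sublevel sets of $f$ in $\Theta$ are closed in $\R^t$, and $1-\|x\|^2/n$ is feasible. This proves (A1).

It also shows that the matrix $Q$ of $\theta_T$ has $\det Q\ge n^{-n}$, and hence $\operatorname{tr}Q\ge1$. The linear functional $\theta\mapsto\operatorname{tr}Q$ has norm $\sqrt n$ and is at least $\gamma$ at each $\theta_T/\|\theta_T\|$. This proves (A2).
\end{pf}

\subsection{Separation Problem}

For any instance in general position, $\kappa$ can be removed at the cost of $t$ fixed linear constraints in each relaxation. Choose $B\subset S$ with $|B|=t$, and replace $\Theta$ by
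\[
\Theta_B=\{\theta\in\Theta:\ a_x\cdot\theta\ge0\ \ \forall x\in B\}.
\]
This does not change $\MP$.

\begin{proposition}
With $\Theta_B$ in place of $\Theta$, assumption (A2) holds with $\kappa=t/\gamma$. If (A1) also holds, then $O(t^4\log(t/\gamma))$ relaxations of order $d$ solve $\MP$ or prove it infeasible.
\end{proposition}
\begin{pf}
Let $g=\sum_{x\in B}a_x$, so that $\|g\|\le t$. For $\theta\in\Theta_B$ we have $g\cdot\theta\ge\max_{x\in B}|a_x\cdot\theta|\ge\gamma\|\theta\|$. Every convex combination $\bar u$ as in (A2) therefore satisfies $t\|\bar u\|\ge g\cdot\bar u\ge\gamma$.
\end{pf}

For separation by ellipsoids with $|S_1|\ge t$, take $B\subset S_1$. The sublevel sets of $f$ in $\Theta_B$ are then compact, so (A1) holds. The algorithm returns the separating ellipsoid of minimum volume, or proves that no separating ellipsoid exists.

\small
\begin{thebibliography}{99}
\bibitem{BT} A. Ben-Tal, E. E. Rosinger and A. Ben-Israel. A Helly-type theorem and semi-infinite programming. In \emph{Constructive Approaches to Mathematical Models}. Academic Press, 1979.
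\bibitem{BG} Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.} 7, 1973.
\bibitem{Cla} K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM} 42, 1995.
\bibitem{DVZ} D. Dadush, L. A. V\'egh and G. Zambelli. On finding exact solutions of linear programs in the oracle model. arXiv:2606.11820.
\bibitem{Gar} B. G\"artner. A subexponential algorithm for abstract optimization problems. \emph{SIAM J. Comput.} 24, 1995.
\bibitem{GP} H. J. Greenberg and W. P. Pierskalla. Surrogate mathematical programming. \emph{Oper. Res.} 18, 1970.
\bibitem{Gru} B. Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific J. Math.} 10, 1960.
\bibitem{Las} J.-B. Lasserre. A new look at nonnegativity on closed sets and polynomial optimization. \emph{SIAM J. Optim.} 21, 2011.
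\bibitem{LM} J.-B. Lasserre and V. Magron. Optimal data fitting: a moment approach. arXiv:1802.03259, 2018.
\bibitem{Lev} V. L. Levin. Application of E. Helly's theorem to convex programming, problems of best approximation and related questions. \emph{Math. USSR Sb.} 8, 1969.
\bibitem{Lue} D. G. Luenberger. Quasi-convex programming. \emph{SIAM J. Appl. Math.} 16, 1968.
\bibitem{MSW} J. Matou\v{s}ek, M. Sharir and E. Welzl. A subexponential bound for linear programming. \emph{Algorithmica} 16, 1996.
\bibitem{NOR} A. Nemirovski, S. Onn and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. \emph{Math. Oper. Res.} 35, 2010.
\bibitem{NY} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Roc} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{Tar} \'E. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. \emph{Oper. Res.} 34, 1986.
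\bibitem{Todd} M. J. Todd. \emph{Minimum-Volume Ellipsoids: Theory and Algorithms}. SIAM, 2016.
\end{thebibliography}

\end{document}
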